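# FROM MARKOVIAN TRAFFIC EQUILIBRIA TO ISOTROPIC WARDROP EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous limit of Wardrop equilibria found by Baillon and Carlier remembers the directions of the streets. We show that random perception errors reduce this memory to two quadratic forms. We study the Markovian traffic equilibrium of Baillon and Cominetti on a periodic network of mesh $\varepsilon$ in the flat torus. Congestion follows a superlinear power law, the transport plan has bounded marginals, and the errors have a smooth nondegenerate law, with an amplitude that is bounded but large compared with $\varepsilon$. Under connectivity and zero-drift conditions, satisfied by the usual grids, the network fills with cyclic traffic and the laws of the trips converge, up to subsequences, to solutions of an explicit quadratic problem on curves. For symmetric plans, this is exactly the isotropic model of Carlier, Jimenez and Santambrogio with linear congestion, for a Euclidean norm. With suitably tuned travel times, we also obtain the isotropic model with any exponent $q\in(1,2)$, for plans that need not be symmetric.

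*Mathematics Subject Classification.* Primary: 90B20, 49J45; Secondary: 60J20.

*Key words and phrases.* Wardrop equilibria, Markovian traffic equilibria, isotropy, homogenization.

## 1. Introduction

In the continuous traffic model of Carlier, Jimenez and Santambrogio [7], commuters follow curves and pay, per unit of Euclidean length, a function of the local traffic intensity. Baillon and Carlier [4] examined whether such a model describes Wardrop equilibria on dense networks. On the cartesian grid they found a related but anisotropic limit, with one congestion variable per street direction. Hatchi [13] treated more general networks, and his limits also depend on the street directions. These results leave open whether the isotropic model can arise from an ordinary grid.

We show that it does when commuters make errors. We use the Markovian equilibrium of Baillon and Cominetti [5], whose logit case goes back to Akamatsu [1, 2]. At each node, a commuter chooses the arc that minimizes the expected remaining cost plus a random error of amplitude $\theta$. Arc times carry a factor $\varepsilon$. Hence, whether $\theta$ is kept fixed or the variance is taken proportional to the arc length, refining the network leads to $\theta\gg\varepsilon$. In this regime the expected perceived costs on the empty network are $-\infty$, and only congestion keeps them finite.

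Our aim is to identify the resulting continuous limit. Consider, for example, the square grid on the two-dimensional torus, with logit errors and arc times $\varepsilon(t^0+(m/\varepsilon c)^\beta)$. Here $m$ is the flow, $c$ is a positive Lipschitz capacity and $\beta>1$. Suppose that $\varepsilon\ll\theta\le C$ and that the transport plan has bounded marginals. To leading order, the flow on the arcs is then $\varepsilon c\,(\theta\log 4/\varepsilon)^{1/\beta}$, whatever the demand. We call this cyclic traffic the *condensate*. The trips nevertheless converge to rectifiable curves, and their limit law $Q$ minimizes

$$\int\frac{(i^Q+|\omega|)^2+\beta\log4\,|j^Q+\omega|^2}{c}\,dx .$$

In this formula $i^Q$ is the Euclidean traffic intensity, $j^Q$ is the net flux, and one also minimizes over divergence-free fields $\omega$. The directions of the grid have disappeared. For a symmetric plan, the problem reduces to minimizing $\int (i^Q)^2/c$, which is the model of [7] with linear congestion, although $\beta$ is arbitrary. Theorem 3.4 gives a limit of the same form in every dimension $d\ge2$, for general error laws, and for all sufficiently connected periodic networks whose condensate has no mean drift.

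The mechanism is as follows. Congestion grows until wandering has zero mean perceived cost, and this fixes the total density of commuters at $c$. Each commuter then performs an almost centered random walk, for which a small drift has a quadratic cost. Thus commuters with destination $y$, density $\rho^y$ and flux $j^y$ pay a kinetic energy $|j^y|^2/\rho^y$, as in [6]. Minimizing the sum of these energies under the constraint $\sum_y\rho^y=c$ gives $(\sum_y|j^y|)^2/c$.

The tendency of Markovian models to overload cycles is well known; see [16], and [18] for recent theory on finite networks. The recovery of isotropy near criticality is known for the linear lattice Green function [15], where the distance to criticality is a given parameter. In Theorem 3.4 it is selected by the equilibrium. Limits of flow problems without perception errors are studied in [3, 11, 12]. We know of no earlier continuous limit of congested Markovian equilibria. We do not treat domains with boundary, plans with atoms, or the regime where $\theta$ is of order $\varepsilon$.

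Section 2 defines the equilibria and gives their variational form. Section 3 identifies the condensate and the limit functional, and states the convergence result, which is proved in Section 4. Section 5 interprets the limit as a Wardrop equilibrium and shows that perceived costs converge. Section 6 derives nonlinear isotropic models.

## 2. The discrete model

### 2.1. Setting and definition of Markovian equilibria

**Network:** Let $d\ge2$. Let $(\mathcal N,\mathcal E)$ be a $\mathbb Z^d$-periodic directed graph in $\mathbb R^d$, without loops and with finitely many nodes and arcs per period. We assume that it is strongly connected and remains so when any one node is deleted. The arc $e$ goes from $e^-$ to $e^+$, and $v_e:=e^+-e^-$.

For $1/\varepsilon\in\mathbb N$, let $(\mathcal N_\varepsilon,\mathcal E_\varepsilon)$ be the quotient by $\varepsilon^{-1}\mathbb Z^d$, the node $x$ being placed at $\varepsilon x\in\mathbb T^d$. In particular, periodic flows are vectors of $\mathbb R^{\mathcal E_1}$. By periodicity, any passage $x\to y\to x'$ can be replaced by a detour of bounded length avoiding $y$. We take $\varepsilon$ small enough for this to hold in $\mathcal N_\varepsilon$.

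A flow is a real function $m$ on the arcs. We write $m(x):=(m_e)_{e^-=x}$, and $|m(x)|$ for the $\ell^1$ norm of this vector. The divergence $\operatorname{div}m(x)$ is the outflow minus the inflow.

**Travel times:** The arc $e$ is crossed in time $g_e^\varepsilon(m_e)$, where $g_e^\varepsilon:\mathbb R_+\to\mathbb R_+$ is continuous, strictly increasing and unbounded.

**Transport plan:** The mass going from $x$ to $y$ is $\gamma^\varepsilon(x,y)$, with $\gamma^\varepsilon(y,y)=0$ and total mass one. The marginals are $\mu^\varepsilon$ and $\nu^\varepsilon$. A destination is a node $y$ with $\nu^\varepsilon(y)>0$.

**Perception errors:** Each node $x$ carries a centered random vector $(\zeta_e)_{e^-=x}$, whose law is periodic in $x$ and which is drawn anew at each visit. Set $\varphi_x(z):=\mathbb E\min_e(z_e+\zeta_e)$. We assume that

$$\varphi_x\in C^2,\qquad \nabla\varphi_x>0,\qquad \ker D^2\varphi_x=\mathbb R(1,\dots,1)\quad\text{everywhere}.\tag{2.1}$$

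This covers the logit model, $\varphi_x(z)=-\log\sum_e\exp(-z_e)$, and nondegenerate Gaussian errors. The errors actually made are $\theta\zeta_e$, with $\theta=\theta_\varepsilon>0$.

**Equilibria:** A family of flows $(m^y)$ indexed by the destinations is *admissible* if

$$m^y\ge0,\qquad m^y(y)=0,\qquad \operatorname{div}m^y(x)=\gamma^\varepsilon(x,y)\quad\text{for }x\ne y.\tag{2.2}$$

Its total flow is $m:=\sum_ym^y$.

**Definition 2.1.** *An admissible family is a Markovian equilibrium if there are functions $u^y$ on $\mathcal N_\varepsilon$, with $u^y(y)=0$, such that the numbers*
$$z^y_e:=\big(g_e^\varepsilon(m_e)+u^y(e^+)-u^y(e^-)\big)/\theta$$
*satisfy, for all $x\neq y$,*

$$\varphi_x(z^y(x))=0,\qquad m^y(x)=|m^y(x)|\,p^y(x),\quad\text{where }p^y(x):=\nabla\varphi_x(z^y(x)).\tag{2.3}$$

The first equation is Bellman's equation for the expected perceived cost $u^y(x)$. The vector $p^y(x)$ is the law of the arc chosen at $x$.

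A *trip* is obtained by drawing $(X_0,Y)$ from $\gamma^\varepsilon$ and running the chain $(X_n)$ with transitions $p^Y$ until the time $N$ at which it hits $Y$. The balance equations of an absorbing chain have a unique solution, so $m^y_e$ is the expected number of crossings of $e$ on the event $\{Y=y\}$. Let $\sigma\in C([0,1],\mathbb T^d)$ be the piecewise affine curve with $\sigma(n/N)=\varepsilon X_n$. We denote its law by $Q^\varepsilon$.

### 2.2. Variational characterization of equilibria

For a nonnegative vector $m$, define
$$\chi_x(m):=\sup\{-m\cdot z:\varphi_x(z)\ge0\}.$$
In the logit case, $\chi_x(m)=\sum_em_e\log(m_e/|m|)$.

**Lemma 2.2.** *The function $\chi_x$ is continuous, convex and $1$-homogeneous on the nonnegative orthant. In the interior it is negative and $C^2$, with $\ker D^2\chi_x(m)=\mathbb Rm$, and*

$$z=-\nabla\chi_x(m)\iff\varphi_x(z)=0\ \text{ and }\ \nabla\varphi_x(z)=m/|m|.\tag{2.4}$$

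*At a nonzero boundary point, its derivative towards any interior point is $-\infty$.*

*Proof.* The function $\varphi_x$ is concave and commutes with the addition of constants. Jensen's inequality gives $\varphi_x(z)\le\min z_e$. This inequality is strict, because $\nabla\varphi_x>0$ and at least two arcs leave $x$. Hence $\{\varphi_x\ge0\}$ lies in the open orthant, $\chi_x$ is finite, and for $m>0$ the supremum is negative and attained. Continuity follows from [17, Theorem 10.2].

For $m\ne0$, the subgradients of $\chi_x$ are the opposites of the maximizers, and these are characterized by the right-hand side of (2.4). If $m>0$, then (2.1) and the inverse function theorem show that the maximizer is unique and is a $C^1$ immersion as a function of $m/|m|$. If $m$ has a zero entry, there is no maximizer, and [17, Theorem 23.3] gives the last claim. □

The next formulation is that of [2, 5]. We prove it because we do not assume that perceived costs are finite on the empty network.

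**Proposition 2.3.** *There is a unique equilibrium. It is the minimizer, among admissible families, of*

$$F^\varepsilon:=\sum_e\int_0^{m_e}g_e^\varepsilon+\theta\sum_{y,x}\chi_x(m^y(x)).\tag{2.5}$$

*Proof.* The functional is continuous, convex and coercive, so it has a minimizer. The simple random walk stopped at $y$ gives an admissible flow that is positive on all arcs not leaving $y$. Differentiating towards this flow and using Lemma 2.2, we see that at a minimizer each vector $m^y(x)$ is either zero or positive. Positivity passes from a node to its successors other than $y$, so it holds at every $x\ne y$.

The optimality conditions are therefore

$$g_e^\varepsilon(m_e)+\theta\,\partial_e\chi_{e^-}(m^y(e^-))=u^y(e^-)-u^y(e^+)\qquad(e^-\ne y),\tag{2.6}$$

with multipliers $u^y$ vanishing at $y$. By (2.4), they are equivalent to (2.3). Conversely, an equilibrium is positive in the same sense and satisfies (2.6), so it is a minimizer. Finally, each term $\chi_x(m^y(x))$ is affine between two minimizers. These thus have the same transition probabilities, hence the same flows. □

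## 3. The convergence result

### 3.1. Scaling and assumptions

The letter $C$ denotes constants independent of $\varepsilon$. We assume first that

$$\gamma^\varepsilon\rightharpoonup\gamma\ \text{ on }\mathbb T^d\times\mathbb T^d,\qquad\mu^\varepsilon(x)+\nu^\varepsilon(x)\le C\varepsilon^d.\tag{3.1}$$

The marginals $\mu,\nu$ of $\gamma$ then have bounded densities. Second, travel times follow a power law, scaled as in [4]:

$$g_e^\varepsilon(m)=\varepsilon\Big[t^0_e+\Big(\frac{m}{\varepsilon^{d-1}c_e\,c(\varepsilon e^-)}\Big)^\beta\Big],\qquad\beta>1.\tag{3.2}$$

Here the $t_e^0\in[0,C]$ are arbitrary, $c_e>0$ is periodic, and $c$ is a positive Lipschitz function on $\mathbb T^d$. Third,

$$\theta/\varepsilon\to\infty,\qquad\theta\le C.\tag{3.3}$$

The number $M:=(\theta/\varepsilon)^{1/\beta}$ therefore satisfies

$$M\to\infty,\qquad\varepsilon M\log(1/\varepsilon)\to0.\tag{3.4}$$

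Let $Z\subset\mathbb R^{\mathcal E_1}$ be the space of periodic divergence-free flows, and let $V(\delta):=\sum_{e\in\mathcal E_1}\delta_ev_e$ be the mean flux of $\delta\in Z$. The condensate is defined by the cell problem

$$\min_{r\in Z,\ r\ge0}\ \sum_{e\in\mathcal E_1}\frac{r_e^{\beta+1}}{(\beta+1)c_e^\beta}+\sum_{x\in\mathcal N_1}\chi_x(r(x)).\tag{3.5}$$

**Lemma 3.1.** *Problem (3.5) has a unique solution $\bar r$, and $\bar r>0$. With $\bar t_e:=(\bar r_e/c_e)^\beta$, there is a periodic function $h$ such that*

$$\bar t_e+\partial_e\chi_{e^-}(\bar r(e^-))=h(e^-)-h(e^+).\tag{3.6}$$

*Proof.* The criterion is strictly convex and coercive. It is negative at small multiples of a positive element of $Z$, so $\bar r\neq0$. Positivity follows as in Proposition 2.3. Equation (3.6) says that the gradient at $\bar r$ is orthogonal to $Z$. □

Multiplying all the $c_e$ by a constant, and dividing $c$ by it, multiplies $\bar r$ by that constant. We may thus assume $\sum_{\mathcal E_1}\bar r_e=1$. Then $\bar\pi(x):=|\bar r(x)|$ is the invariant law of the irreducible chain on $\mathcal N_1$ with transitions $\bar p(x):=\bar r(x)/\bar\pi(x)$. Our last assumption is that the condensate has no drift:

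$$V(\bar r)=0.\tag{3.7}$$

**Remark 3.2.** By uniqueness of $\bar r$, condition (3.7) holds if the network, the $c_e$ and the error laws are invariant under a point reflection. It also holds for logit errors on any two-way network where opposite arcs have the same $c_e$, since reversing the flow then preserves (3.5).

We introduce the normalized flows and the excess over the condensate:

$$r^y:=\frac{m^y}{\varepsilon^{d-1}M},\qquad r^\varepsilon:=\sum_yr^y,\qquad s^\varepsilon_e:=M\big(r^\varepsilon_e-c(\varepsilon e^-)\bar r_e\big).$$

The *cell* $k\in(\mathbb Z/\varepsilon^{-1}\mathbb Z)^d$ consists of the nodes in $k+[0,1)^d$ and the arcs leaving them. A flow is identified with the function $\mathbb T^d\to\mathbb R^{\mathcal E_1}$ that takes, on the cube $\varepsilon(k+[0,1)^d)$, its values on this cell. Set

$$D_x(r):=\chi_x(r)-\nabla\chi_x(\bar r(x))\cdot r,\qquad W^\varepsilon_e(s):=M\bar t_e\int_0^s\Big[\Big(1+\frac{s'}{Mc(\varepsilon e^-)\bar r_e}\Big)^\beta-1\Big]ds',$$

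$$I_0^\varepsilon:=\varepsilon^d\sum_eW_e^\varepsilon(s^\varepsilon_e),\qquad I_1^\varepsilon:=\varepsilon^dM^2\sum_{y,x}D_x(r^y(x))=\varepsilon M\sum_{y,x}D_x(m^y(x)).$$

Inserting (3.2) and (3.6) into (2.5), we find a constant $C_\varepsilon$, independent of the flows and of the plan, such that

$$J^\varepsilon:=\frac{\varepsilon M}{\theta}F^\varepsilon-C_\varepsilon=I_0^\varepsilon+I_1^\varepsilon+\varepsilon^dM^{1-\beta}\sum_et_e^0s^\varepsilon_e+\varepsilon M\sum_xh(x)(\mu^\varepsilon-\nu^\varepsilon)(x).\tag{3.8}$$

The last two terms are $o(1)(1+\|s^\varepsilon\|_{L^2})$.

The function $D_x$ is nonnegative and subadditive, and $D_x(r)\le C|r|$. For every probability vector $p$, every $r\ge0$ and every $\rho>0$,

$$D_x(p)\ge C^{-1}|p-\bar p(x)|^2,\qquad D_x(r)\le C\,\frac{|r-\rho\bar r(x)|^2}{\rho}.\tag{3.9}$$

The first bound follows from convexity and Lemma 2.2. The second follows from Taylor's formula when $r/\rho$ is close to $\bar r(x)$, and from the linear bound otherwise.

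### 3.2. The limit functional

The second-order terms of $I_1^\varepsilon$ and $I_0^\varepsilon$ are given by the quadratic forms

$$A_0(\delta):=\sum_{x\in\mathcal N_1}D^2\chi_x(\bar r(x))[\delta(x),\delta(x)],\qquad B_0(\delta):=\beta\sum_{e\in\mathcal E_1}\frac{\bar t_e}{\bar r_e}\delta_e^2.$$

The map $V:Z\to\mathbb R^d$ is onto, since a path from a node $o$ to $o+k$ projects to an element of $Z$ with flux $k$. We define quadratic forms $A$ and $B$ on $\mathbb R^d$ by

$$A(j):=\min_{\delta\in Z,\,V(\delta)=j}A_0(\delta),\qquad A(j)+B(j):=\min_{\delta\in Z,\,V(\delta)=j}(A_0+B_0)(\delta).\tag{3.10}$$

Let $Sj$ be a minimizer of the first problem, chosen linear in $j$, and let $S'j$ be the unique minimizer of the second.

If $\delta\in Z$ and $A_0(\delta)=0$, then each $\delta(x)$ is a multiple of $\bar p(x)$, so $\delta\in\mathbb R\bar r$ by irreducibility. Hence $A$ is positive definite by (3.7). So is $B$, because $B_0$ is. We write $|j|_A:=A(j)^{1/2}$. This norm is the standard Euclidean norm after a linear change of coordinates.

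Let $\mathcal Q(\gamma)$ be the set of probability measures on absolutely continuous curves $[0,1]\to\mathbb T^d$ whose endpoints have law $\gamma$. The intensity and flux of $Q\in\mathcal Q(\gamma)$ are defined by

$$\int\xi\,di^Q:=\iint_0^1\xi(\sigma)|\dot\sigma|_A\,dt\,dQ,\qquad\int b\cdot dj^Q:=\iint_0^1b(\sigma)\cdot\dot\sigma\,dt\,dQ.$$

When $i^Q$ is finite, $\operatorname{div}j^Q=\mu-\nu$. Let $\mathcal Q^q(\gamma)$ be the subset where $i^Q\in L^q$. It is nonempty: sending each commuter along two segments through a uniform random point gives an intensity at most $C\int\operatorname{dist}(\cdot,x)^{1-d}d(\mu+\nu)(x)\le C$.

The limit problem is to minimize

$$J(Q,\omega):=\int_{\mathbb T^d}\frac{i^2+B(j)}{2c}\,dx,\qquad i:=i^Q+|\omega|_A,\quad j:=j^Q+\omega,\tag{3.11}$$

over $Q\in\mathcal Q^2(\gamma)$ and divergence-free $\omega\in L^2(\mathbb T^d,\mathbb R^d)$. The field $\omega$ accounts for the current carried by a vanishing fraction of very long trips. The functional is convex, and strictly convex in $(i,j)$, so all solutions have the same $(i,j)$.

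**Example 3.3.** On the square grid with equal $c_e$ and i.i.d. errors, invariance under a quarter turn makes $A$ and $B$ multiples of the squared Euclidean norm. For logit errors, $\bar r_e=1/4$, $\bar t_e=\log4$ and $(S'j)_e=j\cdot v_e/2$. This gives $A(j)=2|j|^2$ and $B(j)=2\beta\log4\,|j|^2$.

### 3.3. The convergence result

**Theorem 3.4.** *Assume (2.1), (3.1)–(3.3) and (3.7). Then (3.11) has solutions. Let $j$ be their common flux. As $\varepsilon\to0$, the Markovian equilibria satisfy:*

1. *$\min J^\varepsilon\to\min J$;*
2. *$s^\varepsilon\to S'j$ strongly in $L^2$, that is,*
$$\varepsilon^{1-d}m_e=M\,c(\varepsilon e^-)\,\bar r_e+(S'j)_e+o(1)\quad\text{in }L^2;$$
3. *the laws $Q^\varepsilon$ are tight on $C([0,1],\mathbb T^d)$, and for every limit point $Q$ the pair $(Q,j-j^Q)$ solves (3.11).*

**Corollary 3.5.** *If moreover $\gamma$ is symmetric, then $j=0$, and every limit point of $Q^\varepsilon$ solves the isotropic problem*

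$$\min_{Q\in\mathcal Q^2(\gamma)}\int_{\mathbb T^d}\frac{(i^Q)^2}{2c}\,dx.\tag{3.12}$$

*On the square grid with equal $c_e$ and i.i.d. errors, the solution set of this problem does not depend on the law of the errors, on $\beta$, or on the $t^0_e$.*

*Proof.* Let $(Q,\omega)$ solve (3.11), and let $Q'\in\mathcal Q^2(\gamma)$. The average $Q''$ of $Q'$ and its time reversal belongs to $\mathcal Q^2(\gamma)$. It has the intensity of $Q'$ and no flux. Hence
$$\int\frac{(i^Q)^2}{2c}\le J(Q,\omega)\le J(Q'',0)=\int\frac{(i^{Q'})^2}{2c}.$$
Taking $Q'=Q$ gives $\omega=j=0$. The last claim follows from Example 3.3. □

**Remark 3.6.** By statement 2, the arc times divided by $\theta$ converge in measure to $\bar t$. By (2.4) and (3.6), $h$ solves Bellman's equation for the times $\bar t$ with no destination at all. In this sense the network tunes itself to criticality. The mean number of arcs in a trip is asymptotic to $\varepsilon^{-1}M\int c$, so the microscopic length of the trips diverges even though their limits are rectifiable.

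## 4. Proof of the convergence result

### 4.1. Liminf inequality

In this subsection we consider equilibria with $J^\varepsilon\le C$, and we extract subsequences without relabeling them.

**Lemma 4.1.** *The quantities $\|s^\varepsilon\|_{L^2}$ and $I_1^\varepsilon$ are bounded. If $s^\varepsilon\rightharpoonup s$ in $L^2$, then $s\in Z$ a.e., $\operatorname{div}V(s)=\mu-\nu$, and for some $\kappa>0$,*

$$\liminf\big(I_0^\varepsilon-\kappa\|s^\varepsilon-s\|_{L^2}^2\big)\ge\int\frac{B_0(s)}{2c}.\tag{4.1}$$

*Proof.* The second derivative of $r^{\beta+1}$ is bounded below away from $r=0$. Taylor's formula therefore gives $\kappa>0$ such that

$$W_e^\varepsilon(s)\ge W_e^\varepsilon(s')+(W_e^\varepsilon)'(s')(s-s')+\kappa(s-s')^2$$

whenever $s\ge-Mc\bar r_e$ and $s'\ge-Mc\bar r_e/2$. With $s'=0$, this inequality and (3.8) give the bounds. Next, $W_e^\varepsilon(s')$ differs from $\beta\bar t_es'^2/(2c\bar r_e)$ by $o(1)$ in $C^1_{\rm loc}$. To obtain (4.1), take for $s'$ a continuous function, sum over the arcs, let $\varepsilon\to0$, and then let $s'\to s$ in $L^2$.

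For every function $\Psi$ on the nodes, (2.2) gives

$$\sum_em_e\big(\Psi(e^-)-\Psi(e^+)\big)=\sum_x\Psi(x)(\mu^\varepsilon-\nu^\varepsilon)(x).\tag{4.2}$$

Insert $m_e=\varepsilon^{d-1}(s^\varepsilon_e+Mc\bar r_e)$. Take first $\Psi(x)=\varepsilon\psi(\varepsilon x)f(x)$ and then $\Psi(x)=\psi(\varepsilon x)$, with $\psi$ smooth and $f$ periodic. In both cases the condensate contributes $O(\varepsilon^{d+1}M)$ per cell, because $\bar r\in Z$ and $V(\bar r)=0$. Its total contribution is $O(\varepsilon M)$, which vanishes. In the limit, the first choice gives $s\in Z$ and the second gives $\operatorname{div}V(s)=\mu-\nu$. □

We now study the trips, using harmonic coordinates as in [14] and occupation measures as in [9]. Let $e_n$ be the arc taken from $X_n$, and put

$$\tau:=\varepsilon/M,\qquad T:=N\tau,\qquad a_n:=M\big(p^Y(X_n)-\bar p(X_n)\big).$$

We extend $a_n$ by zero to a vector of $\mathbb R^{\mathcal E_1}$. It belongs to the space $\mathcal T$ of vectors whose entries sum to zero at each node. For any function $f$,
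$$\mathbb E\,\tau\sum_{n<N}f(Y,X_n)=\varepsilon^d\sum_{y,x}|r^y(x)|f(y,x).$$
If $\|r^\varepsilon\|_{L^1}$ and $I_1^\varepsilon$ are bounded, (3.9) therefore gives

$$\mathbb E\,T\le C,\qquad\mathbb E\,\tau\sum_{n<N}|a_n|^2\le C.\tag{4.3}$$

Let $f\in\mathbb R^{\mathcal E_1}$. Solving the Poisson equation of the chain $\bar p$, we find a periodic $\psi$ such that
$$\tilde f_e:=f_e-\bar r\cdot f+\psi(e^+)-\psi(e^-)$$
has zero $\bar p$-mean at every node. The variables $\tilde f_{e_n}-a_n\cdot\tilde f/M$ are then bounded martingale increments. By Doob's inequality,

$$\mathbb E\max_{n'\le N}\Big|\sum_{n<n'}\Big(f_{e_n}-\bar r\cdot f-\frac{a_n\cdot\tilde f}{M}\Big)\Big|^2\le C(1+\mathbb EN)\le\frac{CM}{\varepsilon}.\tag{4.4}$$

Apply this construction to the coordinates of $v$, for which $\bar r\cdot v=0$, and set $w(a):=\sum_ea_e\tilde v_e$. Define a projection onto $\mathcal T$ by
$$(\Pi\delta)(x):=\delta(x)-\bar p(x)\sum_{e^-=x}\delta_e.$$
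Its kernel in $Z$ is $\mathbb R\bar r$, and $\dim Z=\dim\mathcal T+1$, so $\Pi Z=\mathcal T$. For $\delta\in Z$ we have $A_0(\Pi\delta)=A_0(\delta)$ and $w(\Pi\delta)=V(\delta)$. Consequently,

$$A_0-A\circ w\ \text{ is a nonnegative, hence convex, quadratic form on }\mathcal T.\tag{4.5}$$

**Lemma 4.2.** *Assume (3.4). Suppose that $I_1^\varepsilon$ is bounded and that $r^\varepsilon\rightharpoonup\rho\bar r$ in $L^1$, for a scalar function $\rho$. Then, along a subsequence, $Q^\varepsilon$ converges to some $Q\in\mathcal Q(\gamma)$. Moreover, there are a vector field $\omega$ and nonnegative measures $\Theta_x$ on $\mathcal T$, of mass $\rho(x)$, such that*

$$\int w\,d\Theta_x=j^Q+\omega,\qquad\int|w|_A\,d\Theta_x=i^Q+|\omega|_A\quad\text{for a.e. }x,\tag{4.6}$$

$$M\,\Pi r^\varepsilon\rightharpoonup\int a\,d\Theta_x(a)\ \text{ as measures},\qquad\liminf I_1^\varepsilon\ge\frac12\iint A_0\,d\Theta_x\,dx.\tag{4.7}$$

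*Proof.* **Step 1: limit of a trip.** Let $[X_n]\in\mathcal N_1$ be the class of $X_n$. Consider the random measure
$$\lambda:=\tau\sum_{n<N}\delta_{(n/N,[X_n],a_n)}$$
in the variables $(t,\iota,a)\in[0,1]\times\mathcal N_1\times\mathcal T$. Use (4.4) with $f=v$, multiplying the sums by $\varepsilon$. Use it again with $f$ the indicator of the arcs leaving the class $\iota$, multiplying the sums by $\tau$. Since $\varepsilon M\to0$ and $M\to\infty$, we obtain, after lifting $\sigma$ to $\mathbb R^d$,

$$\sigma(t)=\sigma(0)+\int_{[0,t]\times\mathcal N_1\times\mathcal T}w(a)\,d\lambda+o(1),\qquad\lambda([0,t]\times\{\iota\}\times\mathcal T)=tT\bar\pi(\iota)+o(1).\tag{4.8}$$

The errors tend to zero in probability, uniformly in $t$.

By (4.3), the laws of $\lambda$ are tight. Between times $t$ and $t'$, the integral in (4.8) varies by at most
$$C(T|t-t'|+\tau)^{1/2}\Big(\int|a|^2d\lambda\Big)^{1/2},$$
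so the laws of $\sigma$ are tight too. By Skorokhod's theorem, we may assume that $\sigma$, $\lambda$, $\int|a|^2d\lambda$ and the errors converge almost surely. Then $|a|$ is almost surely uniformly integrable along the sequence, so the limit satisfies (4.8) without errors.

In the limit, we thus have $\lambda=T\,dt\otimes\lambda_t$, where the probability $\lambda_t$ has first marginal $\bar\pi$. Also $\dot\sigma(t)=Tw(\bar a(t))$, where $\bar a(t):=\int a\,d\lambda_t$. The law $Q$ of the limit curve belongs to $\mathcal Q(\gamma)$.

**Step 2: the mass that escapes.** The measures
$$\Lambda^\varepsilon:=\mathbb E\,\tau\sum_{n<N}\delta_{(\varepsilon X_n,[X_n],a_n)}$$
have bounded mass and second moments, so they converge narrowly to some $\Lambda$. Its marginal on $\mathbb T^d\times\mathcal N_1$ is $\rho\,dx\otimes\bar\pi$. Its first moment in $a$ is the limit of $M\Pi r^\varepsilon$, because
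$$\sum_y|r^y(x)|\,M(p^y(x)-\bar p(x))=M(\Pi r^\varepsilon)(x).$$

Under all these measures, $a$ is supported by the arcs leaving $\iota$. For such $a$, the nonnegative functions $M^2D_\iota(\bar p(\iota)+a/M)$ converge locally uniformly to $\frac12\bar\pi(\iota)A_0(a)$. Hence

$$\liminf I_1^\varepsilon\ge\frac12\int\bar\pi(\iota)A_0(a)\,d\Lambda.\tag{4.9}$$

Let $\Lambda'$ be the expectation of the image of the limit $\lambda$ under $(t,\iota,a)\mapsto(\sigma(t),\iota,a)$. Fatou's lemma gives $\Lambda'\le\Lambda$. By Step 1, the marginal of $\Lambda'$ on $\mathbb T^d\times\mathcal N_1$ is also a product with second factor $\bar\pi$. Thus $\Lambda-\Lambda'=\rho'(x)\,dx\otimes\lambda'_x$, where $\rho'\ge0$ and the probability $\lambda'_x$ has first marginal $\bar\pi$. Put $a'(x):=\int a\,d\lambda'_x$.

**Step 3: averaging.** Set $\omega:=\rho'w(a')$ and

$$dx\otimes\Theta_x:=\mathbb E\int_0^1T\,\delta_{(\sigma(t),\bar a(t))}\,dt+\int\rho'(x)\,\delta_{(x,a'(x))}\,dx.$$

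Then $\Theta_x$ has mass $\rho(x)$, and (4.6) and the first part of (4.7) hold by construction. Jensen's inequality, applied conditionally on $\iota$, gives $\int\bar\pi(\iota)A_0(a)\,d\lambda_t\ge A_0(\bar a(t))$, and likewise for $\lambda'_x$. Together with (4.9), this proves the second part of (4.7). □

By Lemma 4.1, we may apply Lemma 4.2 with $\rho=c$. Since $M\Pi r^\varepsilon=\Pi s^\varepsilon$, the first moment of $\Theta_x$ is $\Pi s$. Therefore $j:=j^Q+\omega=V(s)$, and $\operatorname{div}\omega=0$. Let $i:=i^Q+|\omega|_A$. By (4.5) and Jensen's inequality,

$$\int A_0\,d\Theta_x=\int(A_0-A\circ w)\,d\Theta_x+\int|w|_A^2\,d\Theta_x\ge\frac{A_0(s)-A(j)+i^2}{c}.$$

In particular $i\in L^2$, so $(Q,\omega)$ is a competitor in (3.11). Adding (4.1), we obtain

$$\liminf\big(J^\varepsilon-\kappa\|s^\varepsilon-s\|_{L^2}^2\big)\ge\int\frac{i^2+(A_0+B_0)(s)-A(j)}{2c}\ge J(Q,\omega).\tag{4.10}$$

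The last inequality is strict unless $s=S'j$ a.e.

### 4.2. Limsup inequality

Given a competitor $(Q,\omega)$, we prove that

$$\limsup_{\varepsilon\to0}\min J^\varepsilon\le J(Q,\omega).\tag{4.11}$$

The argument does not use that the plans have mass one. The flows we build must satisfy (2.2) exactly, and their sum must stay within $O(1/M)$ of the condensate. To achieve this, we decompose the condensate into finite cycles (see [10] for decompositions of this kind).

For a finitely supported flow $P$ on $\mathcal E$, let $[P]\in\mathbb R^{\mathcal E_1}$ be the sum of its translates. Fix a node $o$ in the cell $0$, and let $(\mathbf e_l)$ be the canonical basis of $\mathbb R^d$.

**Lemma 4.3.** *There are finitely supported flows $P_0\ge0$, $P_l$ and $P_l'$, for $1\le l\le d$, such that $P_0$ and $P_l'$ are divergence-free, $\operatorname{div}P_l=\delta_o-\delta_{o+\mathbf e_l}$, and*
$$[P_0]=\bar r,\qquad[P_l]=S\mathbf e_l,\qquad[P_l']=(S'-S)\mathbf e_l.$$

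*Proof.* On $Z$, the map $V$ is unchanged if $v_e$ is replaced by the difference between the cells of $e^+$ and $e^-$. Hence $Z_0:=Z\cap\ker V$ is a rational subspace. A positive integer vector of $Z_0$ counts the arcs of an Eulerian circuit in the quotient graph. This circuit has zero displacement, so it lifts to a closed walk.

Every positive vector of $Z_0$ is a nonnegative combination of such integer vectors. This applies to $\bar r$ and gives $P_0$. Since $\bar r>0$, the positive vectors span $Z_0$, which gives $P_l'$. To obtain $P_l$, take a path from $o$ to $o+\mathbf e_l$ and correct it by the lift of an element of $Z_0$. □

For a function $f$ on the cells, set $f\star P:=\sum_kf(k)P(\cdot-k)$. Functions on $\mathbb T^d$ are sampled at $\varepsilon k$. On the cell $k$,

$$f\star P=f(k)[P]+O\Big(\max_{|k'-k|\le C}|f(k')-f(k)|\Big).\tag{4.12}$$

For vector-valued $f$, write $f\star\mathbf P:=\sum_{l\ge1}f_l\star P_l$, and define $f\star\mathbf P'$ likewise. For a vector field $b$, let $\Phi[b]_l(k)$ be its flux from the cube $k$ to the cube $k+\mathbf e_l$. The divergence of $\Phi[b]\star\mathbf P$ is carried by the nodes $o+k$, where it equals the mass that $\operatorname{div}b$ gives to the cube $k$.

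Fix a small $\eta$ with $1/\eta\in\mathbb N$. Below, $C$ and $O(\cdot)$ are independent of $\eta$, while $o(1)$ refers to $\varepsilon\to0$ for fixed $\eta$.

**Step 1: flows between blocks.** Cut $\mathbb T^d$ into cubic blocks of side $\eta$. For a pair $\alpha$ of blocks, let $\gamma_\alpha$ and $\gamma^\varepsilon_\alpha$ be its masses under $\gamma$ and $\gamma^\varepsilon$. By (3.1), $\gamma^\varepsilon_\alpha\to\gamma_\alpha$. Let $Q_\alpha$ be $Q$ conditioned on having its endpoints in $\alpha$. If $\gamma_\alpha=0$, take instead a Dirac mass at a segment joining the two blocks.

With $K_\eta$ a standard mollifier, put $j_\alpha:=j^{Q_\alpha}*K_\eta$. Then $\operatorname{div}j_\alpha=f_\alpha-f'_\alpha$, where $f_\alpha$ and $f_\alpha'$ are smooth probability densities, bounded by $C\eta^{-d}$ and supported within $\eta$ of the respective blocks. Add an index $\alpha=0$, with $\gamma_0=\gamma_0^\varepsilon=1$ and $j_0:=\omega*K_\eta$. Set

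$$i_\alpha:=(A(j_\alpha)+\eta^2)^{1/2},\qquad i_\eta:=\sum_\alpha\gamma_\alpha i_\alpha\le i*K_\eta+C\eta,\qquad j_\eta:=\sum_\alpha\gamma_\alpha j_\alpha=j*K_\eta.$$

Define $\rho_\alpha:=(1-\sqrt\eta)\,c\,i_\alpha/i_\eta$ and

$$r^\alpha:=\rho_\alpha\star P_0+\frac1M\Big(\varepsilon^{1-d}\Phi[j_\alpha]\star\mathbf P+\frac{\rho_\alpha j_\eta}{c}\star\mathbf P'\Big).$$

The function $\rho_\alpha$ is positive and Lipschitz, and $\varepsilon M\to0$. By (4.12) we therefore have, uniformly,

$$r^\alpha=\rho_\alpha\bar r+\frac{\delta_\alpha+o(1)}M,\qquad\delta_\alpha:=Sj_\alpha+\frac{\rho_\alpha}c(S'-S)j_\eta.$$

In particular $r^\alpha>0$ for small $\varepsilon$. The range of $S$ is $A_0$-orthogonal to $Z_0$, so Taylor's formula gives

$$\begin{aligned}\lim\varepsilon^dM^2\sum_{\alpha,x}\gamma_\alpha^\varepsilon D_x(r^\alpha(x))&=\sum_\alpha\gamma_\alpha\int\frac{A_0(\delta_\alpha)}{2\rho_\alpha}\\&\le\int\frac1{2c}\Big(\frac{i_\eta^2}{1-\sqrt\eta}+A_0(S'j_\eta)-A(j_\eta)\Big).\end{aligned}\tag{4.13}$$

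**Step 2: access flows.** Let $\langle k\rangle:=1+\operatorname{dist}(k,0)$, and put

$$U(k):=\langle k\rangle^{1-d}(1+\varepsilon\langle k\rangle/\eta)^{-2},\qquad H(k):=C_1\min(\langle k\rangle,M)\,U(k).$$

We have $\sum_kU(k)\le C\eta/\varepsilon$ and $\sum_kU(k)/\langle k\rangle\le C\log(1/\varepsilon)$. Over bounded distances, $U$ and $H$ change by bounded factors, and $H$ changes by at most $CC_1U$.

Let $x$ be a node in the first block of $\alpha$. Let $k_x$ be its cell and $\hat x$ the center of the corresponding cube. Let $b$ be the flux of the segments from $\hat x$ to a random point with density $f_\alpha$. Then $\operatorname{div}b=\delta_{\hat x}-f_\alpha$. In polar coordinates one sees that $|b|\le C|\cdot-\hat x|^{1-d}$, and that $b$ vanishes beyond distance $C\eta$. Hence $|\Phi[b](k_x+k)|\le CU(k)$. Define

$$\ell_{x,\alpha}:=H(\cdot-k_x)\star P_0+\Phi[b]\star\mathbf P+\ell^0_x,$$

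where $\ell_x^0$ is the unit flow along a path of bounded length from $x$ to $o+k_x$.

On the cell $k_x+k$, the last two terms are $O(U(k))$, while the first is at least $C^{-1}C_1U(k)$ on every arc. We fix $C_1$ so large that $\ell_{x,\alpha}\ge0$. By (4.12), $\ell_{x,\alpha}=H(k)\bar r+O(U(k))$ on this cell. Therefore (3.9) and (3.4) give

$$\varepsilon M\sum_{x'}D_{x'}(\ell_{x,\alpha}(x'))\le C\varepsilon M\sum_kU(k)\Big(\frac1{\langle k\rangle}+\frac1M\Big)\le C\eta+o(1).\tag{4.14}$$

For $y$ in the second block of $\alpha$, we construct in the same way a flow $\ell'_{y,\alpha}\geq0$ leading from $f'_\alpha$ to $y$. Then

$$m^{xy}:=\ell_{x,\alpha}+\varepsilon^{d-1}Mr^\alpha+\ell'_{y,\alpha}$$

is nonnegative and has divergence $\delta_x-\delta_y$.

Sum all the flows $\ell$ and $\ell'$ with the weights $\gamma^\varepsilon(x,y)$, and divide by $\varepsilon^{d-1}M$. By (3.1), the result is $\varrho\star P_0+O(\eta/M)$, where

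$$\varrho(k):=\frac{\varepsilon^{1-d}}M\sum_x(\mu^\varepsilon+\nu^\varepsilon)(x)\,H(k-k_x).$$

For the same reason, $0\le\varrho\le C\eta$, and $\varrho$ changes by $O(\eta/M)$ between adjacent cells.

**Step 3: completing the condensate.** Put
$$\rho_*:=c-\sum_\alpha\gamma_\alpha^\varepsilon\rho_\alpha-\varrho,\qquad r^*:=\rho_*\star P_0.$$
For small $\eta$, and then small $\varepsilon$, we have $\rho_*\ge\frac12\sqrt\eta\min c$. The increments of $\rho_*$ are at most $(C\eta+o(1))/M$. By (3.9) and (4.12),

$$\varepsilon^dM^2\sum_xD_x(r^*(x))\le C\eta^{3/2}+o(1).\tag{4.15}$$

We distribute the divergence-free flows $r^0$ and $r^*$ among the destinations by setting

$$m^y:=\sum_x\gamma^\varepsilon(x,y)\,m^{xy}+\frac{\nu^\varepsilon(y)}{\sum_{y'}\nu^\varepsilon(y')}\,\varepsilon^{d-1}M(r^0+r^*).$$

These flows are nonnegative and have the divergence required by (2.2). By subadditivity of $D_x$, their energy $I_1^\varepsilon$ is controlled by (4.13)–(4.15). In the total flow $r^\varepsilon$, the coefficients of $P_0$ add up exactly to $c$. Hence, uniformly,

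$$s^\varepsilon=\sum_\alpha\gamma_\alpha\delta_\alpha+O(\eta)+o(1)=S'j_\eta+O(\sqrt\eta\,|j_\eta|+\eta)+o(1).\tag{4.16}$$

**Step 4: stopping at the destination.** It remains to enforce $m^y(y)=0$. Since $d\ge2$, we have $H\le C$ and $\varepsilon^{d-1}M\to0$. Thus $m^y\le C\nu^\varepsilon(y)$ on every arc, for small $\varepsilon$.

The inflow at $y$ exceeds the outflow. Match the outflow with part of the inflow, and replace the resulting passages through $y$ by the detours of Section 2.1. This changes $m^y$ by $O(\nu^\varepsilon(y))$ on a bounded number of arcs near $y$. It therefore increases $I_1^\varepsilon$ by at most $C\varepsilon M$, and it changes $s^\varepsilon$ by $O(\varepsilon)$.

The family is now admissible. By (3.8) and (4.13)–(4.16),

$$\limsup\min J^\varepsilon\le\int\frac1{2c}\Big(\frac{i_\eta^2}{1-\sqrt\eta}+B(j_\eta)\Big)+C\sqrt\eta\,(1+\|j\|_{L^2}^2).$$

Letting $\eta\to0$ proves (4.11).

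*Proof of Theorem 3.4.* By (4.11), the equilibria satisfy $\limsup J^\varepsilon\le\inf J<\infty$. Every sequence $\varepsilon\to0$ therefore has a subsequence along which $Q^\varepsilon\to Q$ and (4.10) holds. Comparing the two bounds, we find that $(Q,\omega)$ is a minimizer, that $J^\varepsilon\to\min J$, and that $s^\varepsilon\to s=S'j$ strongly. Since $j$ is unique, statements 1 and 2 hold for the whole family. □

## 5. Optimality conditions and continuous Wardrop equilibria

Let $(Q,\omega)$ be a competitor in (3.11). Define

$$\xi:=\frac ic,\qquad b:=\frac{\nabla B(j)}{2c},\qquad L(\sigma):=\int_0^1\big(\xi(\sigma)|\dot\sigma|_A+b(\sigma)\cdot\dot\sigma\big)\,dt.$$

Since $\xi,b\in L^2$, the length $L$ is well defined in $L^1(Q')$ for each $Q'\in\mathcal Q^2(\gamma)$. It is a conformally Euclidean length, plus a charge for moving with the net flux.

**Theorem 5.1.** *Under the assumptions of Theorem 3.4, the following hold.*

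1. *The pair $(Q,\omega)$ solves (3.11) if and only if*

$$\int L\,dQ\le\int L\,dQ'\quad\text{for all }Q'\in\mathcal Q^2(\gamma),\tag{5.1}$$

*and $\int(\xi|\omega'|_A+b\cdot\omega')\ge0$ for all divergence-free $\omega'\in L^2$, with equality for $\omega'=\omega$.*

2. *For any solution, the rescaled perceived costs converge weakly to the lengths of the trips: for every $f\in C(\mathbb T^d\times\mathbb T^d)$,*

$$\frac{\varepsilon M}\theta\sum_{x,y}f(\varepsilon x,\varepsilon y)\,u^y(x)\,\gamma^\varepsilon(x,y)\to\int f(\sigma(0),\sigma(1))\,L(\sigma)\,dQ(\sigma).\tag{5.2}$$

*Proof.* 1. Let another competitor have intensity $i'$ and flux $j'$. Its convex combination with $(Q,\omega)$ has intensity at most $(1-t)i+ti'$ and flux $(1-t)j+tj'$. By convexity, optimality is thus equivalent to
$$\int\big(\xi(i'-i)+b\cdot(j'-j)\big)\ge0$$
for all competitors. The two conditions follow because $Q'$ and $\omega'$ vary independently, and $\omega'$ ranges over a cone.

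2. Let $\mathcal U^\varepsilon$ be the left-hand side of (5.2). For small $|t|$, let $\mathcal V^\varepsilon(t)$ be the minimum of $J^\varepsilon$ for the plan $(1+tf)\gamma^\varepsilon$. Convexity and (2.6) give
$$\mathcal V^\varepsilon(t)\ge\mathcal V^\varepsilon(0)+t\,\mathcal U^\varepsilon.$$
Applying (4.11) to the measure $(1+tf(\sigma(0),\sigma(1)))Q$ and to $\omega$ gives
$$\limsup\mathcal V^\varepsilon(t)\le J(Q,\omega)+t\int fL\,dQ+Ct^2.$$
Since $\mathcal V^\varepsilon(0)\to J(Q,\omega)$, we conclude by dividing by $t$ and letting $t\to0$ from either side. □

Condition (5.1) is the integrated form of Wardrop's principle: no reassignment of routes with square-integrable intensity lowers the mean length in the metric that the traffic generates. For symmetric plans, $\omega$ and $b$ vanish, and this metric is $(i^Q/c)|\cdot|_A$.

## 6. The critical variant

In Theorem 3.4, the condensate fixes the total density, and this is why congestion is linear in the limit. If the empty network is already nearly critical, the density is free to vary. We use this to obtain the isotropic models with

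$$g(x,i):=t_0(x)+\Big(\frac i{c(x)}\Big)^{q-1},\qquad G(x,i):=\int_0^ig(x,i')\,di',\qquad1<q<2,$$

where $t_0$ and $c$ are positive Lipschitz functions. Costs of this type are studied in [7, 8].

Since $q<2$, the map $i\mapsto i/g(x,i)$ is an increasing bijection of $\mathbb R_+$. We may therefore define $f$ and $E$ by

$$f\Big(x,\frac i{g(x,i)}\Big):=\frac{g(x,i)^2}2,\qquad E(x,\rho):=\int_0^\rho f(x,\rho')\,d\rho'.$$

The function $f$ is continuous, strictly increasing in $\rho$, and comparable to $(1+\rho)^{2(q-1)/(2-q)}$. Moreover,

$$G(x,i)=\min_{\rho\ge0}\Big\{E(x,\rho)+\frac{i^2}{2\rho}\Big\},\quad\text{with minimizer }\rho=\frac i{g(x,i)}.\tag{6.1}$$

Indeed, this $\rho$ satisfies the first-order condition. The minimum vanishes at $i=0$, and its derivative in $i$ is $i/\rho=g(x,i)$.

Keep the network, the errors and the vectors $\bar r,\bar t$ of Lemma 3.1. Let $\theta>0$ be arbitrary, and let $M=M_\varepsilon$ be any family satisfying (3.4). Replace (3.2) by

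$$g_e^\varepsilon(m):=\theta\Big[\bar t_e+\frac1{M^2}f\Big(\varepsilon e^-,\frac m{\varepsilon^{d-1}M\bar r_e}\Big)\Big].\tag{6.2}$$

On the square grid with logit errors, the leading term is simply $\theta\log4$.

**Theorem 6.1.** *Assume (2.1), (3.1), (3.4), (3.7) and (6.2). Then*

$$\frac{\varepsilon M}\theta\min F^\varepsilon\to\min_{Q\in\mathcal Q^q(\gamma)}\int_{\mathbb T^d}G(x,i^Q(x))\,dx.$$

*The laws $Q^\varepsilon$ are tight, and each of their limit points attains this minimum.*

*Proof.* By (3.6),

$$\frac{\varepsilon M}\theta F^\varepsilon=\varepsilon^d\sum_e\bar r_eE\Big(\varepsilon e^-,\frac{r_e^\varepsilon}{\bar r_e}\Big)+I_1^\varepsilon+O(\varepsilon M).\tag{6.3}$$

For the upper bound, let $Q\in\mathcal Q^q(\gamma)$. Repeat Section 4.2 with $\omega=0$ and $\rho_\alpha:=i_\alpha/g(\cdot,i_\eta)$, omitting $r^*$ and the terms in $\mathbf P'$. Put $\rho_\eta:=i_\eta/g(\cdot,i_\eta)$. We obtain admissible families such that

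$$r^\varepsilon=\rho_\eta\bar r+O(\eta)+o(1)\ \text{ uniformly},\qquad\limsup I_1^\varepsilon\le\int\frac{i_\eta^2}{2\rho_\eta}+C\eta.$$

The growth of $f$ gives $E(x,\rho+C\eta)\le E(x,\rho)+C'\eta(1+E(x,\rho))$. By (6.1), the upper limit of (6.3) is thus at most $(1+C\eta)\int G(x,i_\eta)+C\eta$. Letting $\eta\to0$ gives the bound $\int G(x,i^Q)$.

It follows that, for the equilibria, $I_1^\varepsilon$ is bounded and $r^\varepsilon$ is bounded in $L^{q/(2-q)}$. Let $r$ be a weak limit of $r^\varepsilon$. Identity (4.2), used with $\Psi(x)$ equal to $\varepsilon M^{-1}\psi(\varepsilon x)$ times a periodic function, shows that $r\in Z$ a.e. By (4.3), $\|\Pi r^\varepsilon\|_{L^1}\le C/M$, so $\Pi r=0$. Hence $r=\rho\bar r$ for a scalar function $\rho$, and Lemma 4.2 applies.

By (4.5), (4.6) and the Cauchy–Schwarz inequality, $\int A_0\,d\Theta_x\ge(i^Q)^2/\rho$. The first term of (6.3) is convex and passes to the lower limit. We conclude from (6.1) that

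$$\liminf\frac{\varepsilon M}\theta\min F^\varepsilon\ge\int\Big(E(x,\rho)+\frac{(i^Q)^2}{2\rho}\Big)dx\ge\int G(x,i^Q)\,dx.$$

Together with the upper bound, this proves both claims. □
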